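# Non-monotone Streaming Submodular Maximization Does Not Reduce to the Monotone Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several frameworks turn streaming algorithms for monotone submodular maximization into algorithms for non-monotone objectives, at a constant cost in approximation ratio and space. Each of them needs an extra property from the algorithm it is given. We prove that this is unavoidable, because the non-monotone problem can be polynomially harder. We describe an explicit $k$-set system, with $k$ polynomial in the size $n$ of the ground set, for which monotone objectives admit a single-pass $O(k^{6/7})$-approximation. Every algorithm for general non-negative objectives has ratio $\Omega(k)$ on this system, even with a polynomial factor more space. We also give a down-closed constraint for which monotone objectives admit a deterministic single-pass semi-streaming $7$-approximation, while every semi-streaming algorithm for non-negative objectives has ratio $\tilde\Omega(\log n)$. The lower bounds allow randomization, unlimited time and polylogarithmically many passes. They hold in the usual model, in which the objective is evaluated only on stored elements.

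## 1 Introduction

Submodular functions model diminishing returns, and streaming algorithms for maximizing them are a basic tool for summarizing data that does not fit in memory. Objectives that only reward coverage are typically monotone, whereas objectives that also penalize redundancy are not. Algorithms tend to be designed for the first kind and later adapted to the second.

Formally, $f\colon 2^{\mathcal N}\to\mathbb R_{\ge0}$ is **submodular** if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\mathcal N$. It is **monotone** if adding elements never decreases it. Given a down-closed family $\mathcal I\subseteq 2^{\mathcal N}$, the goal is to find a set of $\mathcal I$ whose value approximates
$$\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$$
while reading $\mathcal N$ in an adversarial order.

For the commonly studied constraints, giving up monotonicity costs only a constant factor, and there have been attempts to explain this by a general reduction. Mirzasoleiman et al. [18] proposed one such framework. Haba, Kazemi, Feldman and Karbasi [13] showed that its hypothesis fails for the standard algorithms, and replaced it with a different one. They ask the given algorithm to return, besides its solution $S$, a stored set $A\supseteq S$ with
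$$\mathbb E[f(T\cup A)]\le\alpha\cdot\mathbb E[f(S)]+\gamma\qquad\text{for all }T\in\mathcal I, \tag{1}$$
even when $f$ is not monotone. Two copies of such an algorithm and an offline $\beta$-approximation then yield an expected value of at least $(\mathrm{OPT}-2\gamma)/(2\alpha+\beta)$. Condition (1) holds for the known algorithms because of the way they are analyzed. This leaves the underlying question open: *does a streaming algorithm for monotone objectives always imply a comparable algorithm for non-monotone objectives under the same constraint?*

In this paper, we show that it does not. We prove two separations.

* **A polynomial gap (Theorem 15).** For an explicit $k$-set system with $k=n^{\Theta(1)}$, monotone objectives admit a polynomial-time single-pass $O(k^{6/7})$-approximation. For non-negative objectives the ratio is $\Omega(k)$, even if the space is increased by a factor of $n^{c}$ for a small constant $c>0$.
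* **Constant versus unbounded (Theorem 20 and Corollary 21).** For another constraint, monotone objectives admit a deterministic single-pass semi-streaming $7$-approximation. Every semi-streaming algorithm for non-negative objectives has ratio $\Omega(\log n/(\log\log n)^4)$.

These are separations between the two problems themselves. They therefore exclude every general conversion that loses only $n^{o(1)}$ factors in ratio and space, whether or not it treats the given algorithm as a black box. To the best of our knowledge, no super-constant streaming gap was previously known for any down-closed constraint.

The usual difficulty with a non-monotone function is that the chosen elements may damage the optimal solution $O$. This plays no role here: our hard functions satisfy $f(S)\ge|S\cap O|$ for every $S$, where $O$ is a planted solution. The gap comes from a different use of monotonicity. If a set $D$ adds nothing to $A$ and nothing to $B$, then a monotone submodular function obeys
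$$f(D)\le f(A)+f(B)-f(A\cup B).$$
Thus $m$ stored sets can certify that about $m^2$ different groups of discarded elements have little value. Without monotonicity, $D$ may be valuable and instead damage $A\cup B$. We construct functions in which this damage is invisible unless two elements of $D$ are stored together, which forces an algorithm to inspect the groups one at a time.

We should state the scope of these results. The constraints are built for the separation, and their semi-streaming versions are obtained by padding. The lower bounds rely on the rule that the objective can be evaluated only on elements in memory. The algorithms and frameworks discussed above obey this rule, and so do ours.

**Paper Structure.** Section 2 defines the model and our constraints. Section 3 proves the lower bound used in both separations, and Section 4 develops the tools shared by both algorithms. Sections 5 and 6 prove the two separations, and Section 7 transfers them to semi-streaming algorithms.

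### 1.1 Related Work

The framework of [13] generalizes a conversion of Chekuri et al. [7], which builds on Gupta et al. [12]. Subsampling gives another route for matchoid constraints [9]. For a cardinality constraint and unlimited time there is no gap at all: ratio $2+\varepsilon$ is achievable for monotone [2] and non-monotone [1] objectives, and $2$ is optimal [10]. For $b$-matchings, recent single-pass algorithms achieve $4.525$ and $4.727$, respectively [14].

The known evidence that non-monotone objectives are harder comes from limiting the number of queries. Offline, this gives a factor of $2$ in the unconstrained case [8]. It gives an unbounded gap for matroid *base* constraints [19], which are not down-closed. For streaming matchings, [20] turns monotone lower bounds into stronger constant lower bounds for non-negative objectives, assuming subexponentially many queries. Our lower bounds place no limit on queries. Models that charge for stored elements were used for lower bounds in [6, 11, 15].

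We borrow several ideas. The monotone part of our hard function is a truncated counting function on a sparse structure, in the spirit of the matroids of Balcan and Harvey [3]. Its truncation uses an argument of Lovász [17] for the minimum of two submodular functions. Our algorithms use thresholding as in [2], and random conditioning as in correlation rounding [4]. The short random inspections of Section 5 resemble pick-and-drop sampling [5], and the counting in Section 6 follows the fingerprint method of Kleitman and Winston [16].

## 2 Preliminaries and Notation

We write $f(B\mid A)=f(A\cup B)-f(A)$ and omit braces around singletons. Sets of $\mathcal I$ are called independent, $\rho$ is the largest size of such a set, and $n=|\mathcal N|$. A down-closed family is a $k$-set system if, inside every subset of $\mathcal N$, the sizes of the maximal independent sets differ by a factor of at most $k$. An algorithm has ratio $\beta$ if its output is independent and has expected value at least $\mathrm{OPT}/\beta$ on every instance.

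An algorithm with space $M$ stores at most $M$ elements between arrivals. It may query the objective on any set consisting of stored elements and the arriving element, and it outputs stored elements. Our lower bounds let the algorithm know the constraint and keep any amount of other information. Our upper bounds count all the words used. A semi-streaming algorithm has space $\rho\cdot\operatorname{polylog}n$.

Both of our constraints have the following form. Let $G=(V,E)$ be a simple graph, and let $\mathcal N=E\times[k]$ consist of $k$ *copies* of each edge. For $S\subseteq\mathcal N$, let $E(S)$ be the set of edges with a copy in $S$. For $X\subseteq V$, let $E[X]$ be the set of edges inside $X$.

**Definition 1.** A *bundle constraint* is given by $G$, $k$, an integer $q\ge1$, and a list of pairs $(q_j,b_j)$ with $q_j\le q$. A set $S$ is independent if it is of one of two types.

* *Edge type:* $|E(S)|\le qk$.
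* *Vertex type:* for some $j$, we have $|S|\le b_j$ and $E(S)$ has a vertex cover of size at most $q_j$.

**Definition 2.** A bundle constraint is *sparse* if $qk\ge32$, every $X\subseteq V$ with $|X|\le qk$ satisfies $|E[X]|\le10k|X|$, and the maximum degree of $G$ is at most $|E|/(qk)^2$.

We denote monotone objectives by $g$. We assume $g(\varnothing)=0$, since subtracting $g(\varnothing)$ only makes approximation harder. It is convenient to give our algorithms a target value.

**Definition 3.** A *$\beta$-threshold procedure* receives $v>0$, makes one pass over an arbitrary subset of $\mathcal N$, and returns an independent set. If some independent set of arriving elements has value at least $v$, then the output has expected value at least $v/\beta$.

The next lemma is a standard application of a technique of [2], and is proved in Appendix A.

**Lemma 4.** *For a bundle constraint, a $\beta$-threshold procedure with space $M$ for all $v$ yields a single-pass $(10\beta/9)$-approximation for monotone objectives with space $O(M\log(2\rho))$. Determinism and polynomial running time are preserved.*

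## 3 A Lower Bound for Non-monotone Submodular Maximization

Fix a sparse bundle constraint. Our hard functions are indexed by a set $H\subseteq E$ of *hidden* edges. Intuitively, all copies of an ordinary edge are together worth $1$, whereas each copy of a hidden edge is worth $1$ separately. The copies at a single vertex are together worth only $O(k)$.

For $S\subseteq\mathcal N$, let $s_e$ be the number of copies of $e$ in $S$. Set $\chi_e(S)=\max\{s_e-1,0\}$ for $e\in H$ and $\chi_e(S)=0$ otherwise, and let $\chi=\sum_e\chi_e$. For $X\subseteq V$, define
$$\Psi(X,S)=20k|X|-|E[X]|+|\{e\in E(S):e\cap X=\varnothing\}|+\sum_{e\in H}(2-|e\cap X|)\,\chi_e(S).$$
With $T=2qk^2$, the hard function is
$$f_H(S)=\min\Big\{T,\ \min_{|X|\le qk}\Psi(X,S)\Big\}-\chi(S).$$
Note that $f_H(S)$ depends on $H$ only through the edges that have at least two copies in $S$.

**Lemma 5.** *The function $f_H$ is submodular.*

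*Proof.* We first show that $\Phi(X,S)=\Psi(X,S)-\chi(S)$ is submodular as a function on subsets of the disjoint union $V\cup\mathcal N$. It is the sum of $20k|X|$ and one term for each edge $e$. If $a,c\in\{0,1\}$ indicate whether the two endpoints of $e$ are in $X$, this term is
$$-ac+(1-a)(1-c)\min\{s_e,1\}+(1-a-c)\chi_e(S).$$
Its mixed difference in $a$ and $c$ is $\min\{s_e,1\}-1\le0$. The marginal of the first copy of $e$ is $(1-a)(1-c)$. The marginal of every further copy is $1-a-c$ if $e\in H$, and $0$ otherwise. Since $(1-a)(1-c)\ge\max\{0,1-a-c\}$, the marginal of a copy is non-increasing in each of $a$, $c$ and $s_e$. Hence $\Phi$ is submodular.

We also observe that $\Psi$ is non-decreasing in $S$. Moreover, $-\chi$ is submodular, because each $\chi_e$ is a convex function of $s_e$.

Call a set *truncated* if the minimum in its definition equals $T$. For $A,B\subseteq\mathcal N$ there are three cases. If both sets are truncated, then
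$$f_H(A)+f_H(B)\ge[T-\chi(A\cup B)]+[T-\chi(A\cap B)].$$
If only one is, say $B$, and $X$ attains the minimum for $A$, then
$$f_H(A)+f_H(B)\ge[T-\chi(A\cup B)]+[\Psi(X,A\cap B)-\chi(A\cap B)].$$
If neither is, let $X$ and $Y$ attain the two minima. Sparsity gives $10k|X|\le\Psi(X,A)<T$, so $|X|<qk/5$, and likewise for $Y$. Thus $|X\cup Y|\le qk$, and
$$f_H(A)+f_H(B)\ge\Phi(X\cup Y,A\cup B)+\Phi(X\cap Y,A\cap B).$$
In each case the right side is at least $f_H(A\cup B)+f_H(A\cap B)$. ∎

Call $H$ *good* if it is a matching and $qk/4\le|H|\le qk$. In this case $O=H\times[k]$ is independent.

**Lemma 6.** *If $H$ is good, then $f_H(S)\ge|S\cap O|$ for all $S$. In particular, $f_H$ is non-negative and $\mathrm{OPT}\ge qk^2/4$. Furthermore, $f_H(S)\le20qk+\chi(S)$ for every independent $S$.*

*Proof.* We have $\chi(S)\le|S\cap O|\le T/2$, so $T-\chi(S)\ge|S\cap O|$. For $|X|\le qk$, sparsity and the fact that $H$ is a matching give
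$$\Phi(X,S)\ge10k|X|+\sum_{e\in H}(1-|e\cap X|)s_e\ge10k|X|+|S\cap O|-k|X|.$$
This proves the lower bound. If $S$ is of edge type, then $f_H(S)\le\Phi(\varnothing,S)\le qk+\chi(S)$. If $S$ is of vertex type with cover $X$, then $f_H(S)\le\Phi(X,S)\le20k|X|\le20qk$. ∎

We now hide each edge independently with probability $\eta=qk/(2|E|)$. By Chebyshev's inequality, the size condition on $H$ fails with probability at most $8/(qk)\le1/4$. There are at most $|E|^2/(qk)^2$ pairs of adjacent edges, so $H$ fails to be a matching with probability at most $1/4$. Hence $H$ is good with probability at least $1/2$.

The stream consists of $k$ *rounds*. Round $i$ lists the elements of $E\times\{i\}$ in a fixed order.

**Lemma 7.** *Let $S$ be the output of a $p$-pass algorithm with space $M$, where $pM\le|E|/k^2$. Then $\mathbb E[\chi(S)\mid H\text{ is good}]\le qk$.*

*Proof.* Run the algorithm on $f_H$ for the unconditioned random set $H$. Stop it if it is about to break the rules of the model, which can happen only when $H$ is not good.

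Say that an edge is *tested* when, for the first time, two of its copies are among the stored elements and the arriving element. Only one copy of each edge arrives during a round. Hence an edge tested in a round had a stored copy when that round began, and there are at most $pkM$ tests in total.

The answers to all queries depend only on which tested edges are hidden. We may therefore decide whether an edge is hidden at the moment it is tested. The expected number of tested hidden edges is then at most $\eta pkM\le q/2$. Conditioning on $H$ being good at most doubles this bound. Finally, $\chi(S)$ is at most $k$ times the number of tested hidden edges. ∎

Combining the three lemmas gives the result of this section.

**Theorem 8.** *Consider a sparse bundle constraint. Every randomized $p$-pass algorithm for non-negative submodular objectives with space $M$, where $pM\le|E|/k^2$, has ratio at least $k/84$.*

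*Proof.* For a random good $H$, the expected value of the output is at most $21qk$, while $\mathrm{OPT}\ge qk^2/4$ always. ∎

**Remark.** Compressing the stored elements does not help. Suppose that the algorithm has $M$ bits of memory. Suppose also that each element carries an independent random bit, which must be quoted correctly whenever the element appears in a query or in the output. Fix a round, the bits of its elements, $H$, and the algorithm's coins. A union bound over the states at the start of the round shows that $j$ elements from outside the round are quoted correctly during it with probability at most $2^{M-j}$. Count an edge as tested when two of its copies are first quoted together. Each round then has at most $M+1$ tests in expectation, so the theorem holds with $M+1$ in place of $M$.

## 4 Discarding Elements of a Monotone Objective

Both of our algorithms keep a *witness* $C_x$ for every vertex $x$, initially empty. An arriving copy $u$ of an edge at $x$ is added to $C_x$ if $g(u\mid C_x)\ge1$. We write $C_X=\bigcup_{x\in X}C_x$. The following is immediate from this rule and submodularity.

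**Observation 9.** *At all times $|C_x|\le g(C_x)$. Moreover, $g(u\mid C_x)<1$ for every processed copy $u$ of an edge at $x$.*

We would like most pairs of witnesses to have little in common. To achieve this, we condition on random witnesses. Each algorithm specifies a set $U\subseteq V$, an integer $\ell$, and a set $P$ of stored elements that only grows. For independent uniform vertices $y_1,\dots,y_\ell\in U$, let $Z_i=P\cup C_{y_1}\cup\dots\cup C_{y_i}$, and define
$$\bar g(S)=\frac1\ell\sum_{i=0}^{\ell-1}\mathbb E[g(S\mid Z_i)].$$
The function $\bar g$ is determined by the current witnesses and $P$. It is monotone and submodular, and $\bar g(\varnothing)=0$. For a fixed $S$, the value $\bar g(S)$ can only decrease over time. Furthermore,
$$\bar g(A\mid B)\le g(A\mid B)\qquad\text{and}\qquad\bar g(S)\ge g(S)-g(P)-\max_{|X|\le\ell}g(C_X). \tag{2}$$

The *overlap* of two sets is
$$I(A;B)=\bar g(A)+\bar g(B)-\bar g(A\cup B)=\bar g(A)-\bar g(A\mid B)\ge0.$$
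For an edge $e=xy$, we write $I(e)=I(C_x;C_y)$. This number can be computed without remembering anything about $e$ itself. The next lemma is the step that fails for the functions of Section 3.

**Lemma 10.** *At any time, the set $D$ of all processed copies of an edge $e$ satisfies $\bar g(D)\le I(e)+2k$.*

*Proof.* Let $e=xy$. By Observation 9 and (2), both $\bar g(D\mid C_x)$ and $\bar g(D\mid C_y)$ are at most $k$. Using submodularity and then monotonicity,
$$\bar g(C_x)+\bar g(C_y)+2k\ge\bar g(C_x\cup D)+\bar g(C_y\cup D)\ge\bar g(C_x\cup C_y)+\bar g(D).\qquad∎$$

**Lemma 11.** *At any time, every set $A$ satisfies $\frac1{|U|}\sum_{y\in U}I(A;C_y)\le g(A\mid P)/\ell$.*

*Proof.* For a uniform $y\in U$, the set $Z_i\cup C_y$ is distributed like $Z_{i+1}$. Hence the left side equals $\frac1\ell\sum_{i=0}^{\ell-1}\mathbb E[g(A\mid Z_i)-g(A\mid Z_{i+1})]$. This sum telescopes, and $g(A\mid Z_\ell)\ge0$. ∎

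## 5 A Polynomial Separation for a $k$-Set System Constraint

Let $t$ be a sufficiently large power of two, and set
$$k=t^7,\qquad\alpha=k/t=t^6,\qquad m=t^{23}.$$
Consider the bundle constraint on the complete graph with $m$ vertices, with $q=1$ and the single pair $(1,k^2)$. In words, a set is independent if it uses at most $k$ distinct edges, or if it consists of at most $k^2$ copies of edges sharing a vertex.

This constraint is sparse, and it has $\rho=k^2$ and $n=\Theta(t^{53})$. Since every set of at most $k$ elements is independent, it is a $k$-set system.

Algorithm 1 is our threshold procedure. We scale $g$ so that $v=16k^2$, and aim for value $kt$. In Section 4 we take $U=V$, $\ell=\alpha$ and $P=\varnothing$. Intuitively, the algorithm ignores edges of small overlap, and inspects a sample of the other edges for short random periods. When an inspection finds enough value, the edge is *opened*, and all its later copies join the solution.

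The algorithm uses three independent sources of randomness.

* **Estimates.** In each iteration, after the witnesses are updated, an edge $e$ is *light* if a fresh estimate of $I(e)$ is at most $3k/4$, and *heavy* otherwise. As long as line 3 has not returned, $I(e)$ is the expectation of a quantity in $[0,kt]$. By Hoeffding's inequality, $O(t^2\log n)$ samples give error at most $k/4$ with probability $1-n^{-3}$. The algorithm computes only the estimates it needs, but for the analysis we draw all of them. They are all *accurate* in this sense with probability at least $1-1/n$.
* **Sampling.** Each edge is *sampled* with probability $1/\alpha$, using a $\lambda$-wise independent hash function with $\lambda=\lceil2\log_2n\rceil$.
* **Coins.** Each element has an independent coin, which is heads with probability $\pi=(2\ln k)/\alpha$.

Every edge has a buffer $W_e$ and a timer. Empty buffers and zero timers take no space.

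> **Algorithm 1: Threshold Procedure for the Complete Graph**
>
> 1. Start with $S=\varnothing$, no open edges, empty witnesses and buffers, and zero timers.
> 2. For each arriving copy $u$ of an edge $e$, perform lines 3–7.
> 3. Update the witnesses. If $g(C_x)\ge kt$ for some $x$, return $C_x$.
> 4. If $e$ is open, add $u$ to $S$.
> 5. If $e$ is sampled and not open:
>    * (a) If the coin of $u$ is heads, set the timer of $e$ to $t$.
>    * (b) Add $u$ to $W_e$, and keep only the last $t$ elements of $W_e$.
>    * (c) If $g(W_e\mid S)\ge t$, add $W_e$ to $S$ and open $e$.
>    * (d) If the timer of $e$ is positive, decrease it by one.
> 6. Clear the buffer and timer of every edge that is light, is open, or has timer zero.
> 7. If $k$ edges are open, return $S$. If more than $5t^{30}\ln k$ buffers are non-empty, *abort* and return $\varnothing$.
> 8. When the stream ends, return $S$.

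By Observation 9, no witness ever has more than $kt\le k^2$ elements. Also, $S$ uses only open edges. Thus the output is always independent. We begin the analysis with the space complexity.

**Lemma 12.** *Algorithm 1 uses space $O(t^{31}\log t)$. Given accurate estimates, it aborts with probability at most $1/n$.*

*Proof.* The witnesses hold at most $mkt=t^{31}$ elements, $S$ holds at most $k^2$, and the buffers hold $O(t^{31}\log t)$.

Fix accurate estimates, and an iteration by which line 3 has not returned. By Lemma 11, for each $x$ the average of $I(C_x;C_y)$ over $y$ is at most $kt/\alpha=t^2$. A heavy edge has overlap at least $k/2$, so there are at most $m^2t^2/k$ heavy edges. The set of heavy edges does not depend on the hash function or the coins.

A buffer survives line 6 only if its edge is heavy, is sampled, and has heads among its last $t$ copies. The number $Q$ of such edges is a sum of $\lambda$-wise independent indicators, and its mean is at most
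$$\mu=\frac{m^2t^2}{k}\cdot\frac1\alpha\cdot t\pi=2t^{30}\ln k.$$
Consequently $\mathbb E[Q(Q-1)\cdots(Q-\lambda+1)]\le\mu^\lambda$. Markov's inequality gives $\Pr[Q\ge2\mu+\lambda]\le2^{-\lambda}\le n^{-2}$. Since $2\mu+\lambda\le5t^{30}\ln k$, a union bound over the iterations completes the proof. ∎

We next consider the value of the output. Let the *ideal run* be the execution with line 7 omitted. Whether this run returns in line 3 depends only on the input. Assume for now that it does not.

Let $N_e$ be the set of copies of $e$ that arrive. Let $D_e$ consist of those arriving no later than the last iteration in which $e$ is light, with $D_e=\varnothing$ if there is no such iteration. Lemma 10 controls $D_e$. The next lemma controls the remaining copies $R_e=N_e\setminus D_e$.

**Lemma 13.** *Fix the estimates and the hash function, and let $e$ be sampled. With probability at least $1-k^{-2}$, the final set $S$ of the ideal run satisfies $g(R_e\mid S)\le4k$.*

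*Proof.* Fix the coins of all elements that are not copies of $e$. Consider the modified run in which $e$ is never allowed to open. Its solution does not depend on the coins of $e$, and it agrees with the solution of the ideal run until $e$ opens there.

Write $R_e=\{u_1,\dots,u_r\}$ in arrival order, and let $S_j$ be the solution of the modified run when $u_j$ arrives. Let $h$ be the first index for which
$$g(u_h\mid S_h)\ge t\qquad\text{or}\qquad g(\{u_1,\dots,u_h\}\mid S_h)\ge4k,$$
and let $h=\infty$ if there is none.

If $e$ opens before $u_1$ arrives, then $R_e\subseteq S$. If it opens at $u_j$ with $j\le h$, then $S$ contains $u_j,\dots,u_r$ and $S_j$. The choice of $h$ then gives $g(R_e\mid S)<4k$. The same bound holds if $h=\infty$ and $e$ never opens. It remains to show that, when $h$ is finite, $e$ is open after $u_h$ is processed with probability at least $1-k^{-2}$.

This is certain if $g(u_h\mid S_h)\ge t$, because the buffer in line 5(c) contains the arriving element. Otherwise, assign each $u_j$ with $j\le h$ the weight
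$$w_j=g(u_j\mid S_h\cup\{u_1,\dots,u_{j-1}\}).$$
These weights lie in $[0,t)$ and sum to at least $4k$. Cut $u_1,\dots,u_h$ into consecutive segments of weight in $[t,2t)$, leaving a remainder of weight less than $t$. There are more than $(4k-t)/(2t)$ segments, and hence at least $2\alpha$. Since $h\le k=\alpha t$, at least $\alpha$ of the segments contain at most $t$ elements.

Suppose the first element of such a short segment has heads. The edge $e$ is heavy from the arrival of $u_1$ onward. Therefore, unless $e$ has already opened, its buffer contains the whole segment when the segment's last element $u_j$ arrives. Since $S_j\subseteq S_h$, the value $g(W_e\mid S_j)$ is at least the weight of the segment, and $e$ opens. The segments do not depend on the coins of $e$, so the failure probability is at most $(1-\pi)^\alpha\le k^{-2}$. ∎

**Lemma 14.** *Algorithm 1 is a $32\alpha$-threshold procedure.*

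*Proof.* Let $O$ be an independent set of arriving elements with $g(O)\ge16k^2$. We show that the output has value at least $kt=v/(16\alpha)$ with probability at least $1/2$.

A set returned in line 3 has this value. So does a set $S$ returned in line 7, since each opening increases $g(S)$ by at least $t$. By Lemma 12, the probability of an inaccurate estimate or an abort is at most $2/n$. It therefore suffices to fix accurate estimates, assume that the ideal run never returns in line 3, and show that it ends with $g(S)\ge kt$ with probability at least $5/6-1/k$.

If $O$ were of vertex type with center $x$, Observation 9 would give $g(O)\le g(C_x)+k^2<2k^2$. Thus $O$ is of edge type. Let its edges be $e_1,\dots,e_r$, where $r\le k$. Using the final function $\bar g$, define
$$a_i=\bar g(N_{e_i}\mid N_{e_1}\cup\dots\cup N_{e_{i-1}}),\qquad a_i'=\max\{a_i-7k,0\}.$$
These numbers depend only on the input. By (2), $\sum_ia_i\ge g(O)-\alpha kt\ge15k^2$, so $\sum_ia_i'\ge8k^2$. By Observation 9, $a_i\le g(N_{e_i})\le kt+k$, so $a_i'\le kt$.

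Let $J$ be the set of indices $i$ such that $e_i$ is sampled and $a_i'>0$, and let $Y=\sum_{i\in J}a_i'$. Then $\mathbb E[Y]\ge8kt$, and pairwise independence gives $\operatorname{Var}Y\le kt\cdot\mathbb E[Y]$. By Chebyshev's inequality, $\Pr[Y<kt]\le8/49<1/6$.

A light edge has overlap at most $k$. Applying Lemma 10 at the last iteration in which $e$ is light shows that $\bar g(D_e)\le3k$ at that time, and hence also at the end. Together with Lemma 13 and (2), this implies that with probability at least $1-1/k$ we have $\bar g(N_{e_i}\mid S)\le7k$ for all $i\in J$. In this event,
$$g(S)\ge\bar g(S)\ge\bar g\Big(\bigcup_{i\in J}N_{e_i}\Big)-7k|J|\ge\sum_{i\in J}(a_i-7k)=Y.\qquad∎$$

Lemmas 4, 12 and 14 give the first part of the next theorem. The second part is Theorem 8, since $|E|/k^2\ge t^{32}/4$.

**Theorem 15.** *For every sufficiently large power of two $t$, there is an explicit $k$-set system with $k=t^7$ and $n=\Theta(t^{53})$ for which the following hold.*

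* *Monotone submodular objectives admit a randomized polynomial-time single-pass $O(k^{6/7})$-approximation with space $O(t^{31}\log^2t)$.*
* *For non-negative submodular objectives, every randomized $p$-pass algorithm with space at most $t^{32}/(4p)$ has ratio at least $k/84$.*

The second bound is tight up to a constant factor. An independent set splits into $k$ sets of size at most $k$, so any constant-factor algorithm for a cardinality constraint achieves ratio $O(k)$.

## 6 A Separation with a Constant Ratio for Monotone Objectives

To obtain a constant ratio, we store every copy of every edge of large overlap. This requires a graph in which such edges are much rarer.

Let $k\ge32$, and let $q=2^L\ge k^{12}$. For $0\le j\le L$, set
$$q_j=q/2^j,\qquad b_j=k^2q^{j+2}.$$
Let also $\Delta=qb_L$ and $\delta=4k^2/q$. The following lemma is proved in Appendix B by a random construction.

**Lemma 16.** *There is a bipartite graph with a right side $V_R$ of size $\Delta^3$, a left side $V_L$ of size $|V_R|^{2k+3}$, and all left degrees equal to $\Delta$, such that:*

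1. *Every set $X$ of at most $qk$ vertices satisfies $|E[X]|\le10k|X|$.*
2. *For every $Y\subseteq V_R$ with $|Y|\le\delta|V_R|$, fewer than $|V_R|$ left vertices have more than $6\delta\Delta$ neighbors in $Y$.*

Consider the bundle constraint given by this graph, $k$, $q$ and the pairs $(q_j,b_j)$. Its maximum degree is at most $|V_L|=|E|/\Delta\le|E|/(qk)^2$, so it is sparse. Moreover, $\rho\le b_L$ and $\log n=\Theta(k\log^2q)$.

Algorithm 2 competes with sets of edge type. We scale $g$ so that $v=6qk^2$, and take $U=V_R$ and $\ell=q$ in Section 4. Overlaps are now computed exactly, by enumeration. An edge $e$ is *light* if $I(e)\le k$, and *heavy* otherwise. The enumerations take little space, but we do not claim that they take polynomial time.

> **Algorithm 2: Deterministic Procedure for Sets of Edge Type**
>
> 1. Start with $P=\varnothing$ and with empty witnesses and buffers.
> 2. For each arriving copy $u$ of an edge $e$, perform lines 3–5.
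> 3. Update the witnesses. If $g(C_X)\ge qk^2$ for some $X\subseteq V$ with $|X|\le q$, return $C_X$.
> 4. While some vertex $x$ satisfies $g(C_x\mid P)\ge k^2$, add $C_x$ to $P$.
> 5. Add $u$ to $W_e$. Then clear the buffer of every light edge.
> 6. When the stream ends, return the most valuable union of at most $qk$ buffers.

By Observation 9, every witness has at most $qk^2$ elements. Hence a set returned in line 3 has size at most $b_0$, and the output is always independent.

We again begin with the space complexity. The idea is that the heavy neighbors of a left vertex lie in a small set that is described by only $2k$ right vertices. There are far fewer such descriptions than left vertices.

**Lemma 17.** *Algorithm 2 uses space $O(k^3|E|/q)$.*

*Proof.* The witnesses, which include $P$, take space $O(|V_L|qk^2)=O(|E|/q)$. It remains to show that there are at most $25k^2|E|/q$ heavy edges whenever line 5 is executed. At such a time, $g(C_x\mid P)<k^2$ for all $x$. Define the monotone submodular function $h(X)=\bar g(C_X)$ on subsets of $V$.

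For $F\subseteq V_R$ with $|F|\le2k$, let
$$Y_F=\{y\in V_R: I(C_F;C_y)>k/2\}.$$
Since $g(C_F\mid P)\le2k^3$, Lemma 11 and Markov's inequality give $|Y_F|\le\delta|V_R|$.

Fix a left vertex $x$. Start with $F=\varnothing$, and add a right vertex to $F$ as long as doing so decreases $h(x\mid F)$ by at least $k/2$. Since $0\le h(x\mid F)<k^2$, this process ends with $|F|\le2k$. At that point every $y\in V_R$ satisfies
$$h(y\mid F)-h(y\mid F\cup\{x\})=h(x\mid F)-h(x\mid F\cup\{y\})<k/2.$$
If $xy$ is heavy, then $h(y\mid x)<h(y)-k$. Therefore
$$h(y\mid F)<h(y\mid x)+k/2<h(y)-k/2,$$
which means that $y\in Y_F$. So all heavy neighbors of $x$ lie in a single set $Y_F$.

There are at most $|V_R|^{2k+1}$ choices for $F$. By Lemma 16, at most $|V_R|^{2k+2}\le|V_L|/q$ left vertices have more than $6\delta\Delta$ neighbors in some set $Y_F$. The number of heavy edges is thus at most $(6\delta+1/q)|E|\le25k^2|E|/q$. ∎

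**Lemma 18.** *If some set $O$ of arriving elements is of edge type and has $g(O)\ge v$, then Algorithm 2 returns value at least $v/6$.*

*Proof.* This is clear if the algorithm returns in line 3, so assume it does not. Then $g(C_X)<qk^2$ at all times for all $X$ with $|X|\le q$.

Each addition in line 4 increases $g(P)$ by at least $k^2$. After $i$ additions, $P\subseteq C_X$ for some $X$ with $|X|\le i$. Hence there are fewer than $q$ additions, and $g(P)<qk^2$. By (2), the final function $\bar g$ satisfies $\bar g(O)\ge4qk^2$.

For each edge, apply Lemma 10 at the last time its buffer is cleared. It shows that all discarded copies of this edge together have $\bar g$-value at most $3k$, both then and at the end. Therefore
$$g\Big(\bigcup_{e\in E(O)}W_e\Big)\ge\bar g(O)-3k\cdot qk\ge qk^2=v/6.\qquad∎$$

Sets of vertex type are easier to handle. The pairs $(q_j,b_j)$ were chosen so that witnesses for one pair form independent sets under the next pair.

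**Lemma 19.** *There is a deterministic single-pass procedure with space $O(|E|/q)$ that returns an independent set of value at least $v/6$ whenever some set $O$ of arriving elements is of vertex type and has $g(O)\ge v$.*

*Proof.* For each $0\le j\le L$, maintain witnesses $C_x^j$ as in Section 4, with threshold $v/(2b_j)$ instead of $1$. Return $C_X^j$ as soon as $g(C_X^j)\ge v/6$ for some $j$ and some $X$ with $|X|\le\lceil q_j/2\rceil$. If this never happens, return $\varnothing$.

Each $C_x^j$ has at most $b_j/3+1\le b_j$ elements, so the space is $O(|V|b_L)=O(|E|/q)$. If $j<L$, the returned set has at most $qb_j=b_{j+1}$ elements and a cover of size at most $q_{j+1}$. If $j=L$, it has at most $b_L$ elements and a cover of size one. In both cases it is independent.

Suppose that $O$ is independent through the pair $(q_j,b_j)$, with cover $X$, and that the procedure returns $\varnothing$. Splitting $X$ into two sets of size at most $\lceil q_j/2\rceil$ gives $g(C_X^j)<v/3$. Every element of $O$ has marginal less than $v/(2b_j)$ with respect to $C_X^j$. Hence $g(O)<v/3+v/2$, a contradiction. ∎

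Running the two procedures in parallel gives a deterministic $6$-threshold procedure. Lemma 4 turns it into a $7$-approximation with space
$$O\Big(\frac{k^3|E|\log^2q}{q}\Big)=O\Big(\frac{|E|}{k^2\sqrt q}\Big),$$
where we used $q\ge k^{12}$. Together with Theorem 8 and the equality $n=k|E|$, this proves our second separation.

**Theorem 20.** *For every $k\ge32$ and every power of two $q\ge k^{12}$, there is a down-closed constraint on $n$ elements, with $\log n=\Theta(k\log^2q)$, for which the following hold.*

* *Monotone submodular objectives admit a deterministic single-pass $7$-approximation with space $O(n/(k^3\sqrt q))$.*
* *For non-negative submodular objectives, every randomized $p$-pass algorithm with space at most $n/(pk^3)$ has ratio at least $k/84$.*

## 7 Consequences for Semi-streaming Algorithms

Theorems 15 and 20 compare space bounds directly, and these bounds exceed the ranks of the constraints. Padding moves both separations into the semi-streaming regime.

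**Corollary 21.** *There are two infinite families of down-closed constraints with the following properties. Both lower bounds apply to randomized semi-streaming algorithms with $\operatorname{polylog}n$ passes.*

1. *Monotone objectives admit a polynomial-time single-pass semi-streaming $O(\rho^{6/31})$-approximation, while the ratio for non-negative objectives is $\Omega(\rho^{7/31})$.*
2. *Monotone objectives admit a deterministic single-pass semi-streaming $7$-approximation, while the ratio for non-negative objectives is $\Omega(\log n/(\log\log n)^4)$.*

*Proof.* Add $M_0$ new elements, where $M_0$ is at least the old rank. Declare a set independent if it was independent before or if it consists only of new elements. The rank becomes $M_0$. The monotone algorithm can store all the new elements and compare them with its old output, which preserves its ratio. The lower bounds persist if the objective ignores the new elements.

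For the first part, use Theorem 15 with $M_0=t^{31}$. The lower bound applies whenever the number of passes times the space is at most $\rho^{32/31}/4$.

For the second part, use Theorem 20 with large $k$, $q=2^{\lceil\log_2^2k\rceil}$ and $M_0=\lceil n/(k^3\sqrt q)\rceil$. Then $\log n=\Theta(k\log^4k)$, so $k=\Theta(\log n/(\log\log n)^4)$. The lower bound applies whenever the number of passes times the space is at most $\rho\sqrt q/2$, and $\sqrt q=(\log n)^{\Theta(\log\log n)}$. ∎

## 8 Conclusion

We have shown that dropping monotonicity can increase the best streaming approximation ratio by a polynomial factor, and can turn a constant ratio into a nearly logarithmic one. Hence any conversion with small overhead must assume something about the algorithm or the constraint, as condition (1) does.

Two questions remain. We do not know whether a constant ratio for monotone objectives always implies a polylogarithmic ratio for non-negative objectives with similar space. We also do not know whether a general conversion becomes possible when the space may grow by an arbitrary polynomial.

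## A Algorithms without Access to a Target Value

*Proof of Lemma 4.* Assume $\mathrm{OPT}>0$. Let $\mu$ be the largest singleton value seen so far, including the arriving element. Maintain a copy of the procedure for each integer power $v$ of $1.05$ in $[\mu/2,20\rho\mu]$. A copy is created when its target enters this range, and deleted when its target leaves it. There are $O(\log(2\rho))$ copies at any time. At the end, return the best output of a surviving copy.

Some power $v^*$ of $1.05$ lies in $(0.9\,\mathrm{OPT},\,0.95\,\mathrm{OPT}]$. All singletons are independent, so $\mu\le\mathrm{OPT}$ throughout. At the end of the stream, $\mu\ge\mathrm{OPT}/\rho$. Hence the copy for $v^*$ is created and never deleted.

Every element that this copy misses has singleton value less than $v^*/(20\rho)$. Removing these elements from an optimal solution leaves value at least $0.95\,\mathrm{OPT}\ge v^*$. The copy therefore returns expected value at least $v^*/\beta\ge0.9\,\mathrm{OPT}/\beta$. ∎

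## B Construction of the Bipartite Graph

*Proof of Lemma 16.* Divide $V_R$ into $\Delta$ groups of size $\Delta^2$. Each left vertex chooses one uniform neighbor in each group, with all choices independent.

For the first property, fix a set $X$ of size $x$, where $1\le x\le qk$. Any prescribed $10kx$ pairs are all edges with probability at most $\Delta^{-20kx}$. Since $x^2\le\Delta$, there are at most $\Delta^{10kx}$ ways to choose such pairs inside $X$. There are at most $|V|^x\le\Delta^{(6k+10)x}$ choices for $X$. Thus the first property fails with probability at most
$$\sum_{x\ge1}\Delta^{(10-4k)x}<1/4.$$

For the second property, fix $Y\subseteq V_R$ with $|Y|\le\delta|V_R|$. The number of neighbors of a left vertex in $Y$ is a sum of independent indicators with mean at most $\delta\Delta$. By the Chernoff bound, it exceeds $6\delta\Delta$ with probability at most $2^{-6\delta\Delta}$. These events are independent for different left vertices. A union bound over $Y$ and over sets of $|V_R|$ left vertices bounds the failure probability by
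$$\big(2|V_L|\cdot2^{-6\delta\Delta}\big)^{|V_R|}<1/4.$$
The last inequality holds because $6\delta\Delta=24k^2b_L$, whereas $\log_2|V_L|=(6k+9)\log_2\Delta\le14k\log_2b_L$. Hence some graph has both properties. ∎
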